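# Least Square Regression with Coefficient Regularization: Necessity of the Second Moment for General Kernels and Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract:** ***We show that a finite second moment of the output is necessary for the universal consistency of least squares kernel networks. In dimension at least eleven this holds for every continuous kernel, symmetric or not, and every convex symmetric coefficient penalty in the usual range of regularization. Under any weaker moment condition, either the kernel already fails for bounded outputs, or for a generic distribution the estimators tend to infinity in probability along a subsequence. For symmetric kernels and $\ell^q$ penalties with $1\le q\le2$, dimension three suffices. A restriction on the dimension is essential: one explicit kernel in the plane makes $\ell^2$ coefficient regularization universally $L^p$ consistent for every $p>1$, even with non-identical sampling. For $p=1$, no continuous kernel does so in any dimension.***

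**Keywords:** Indefinite Kernel; Coefficient Regularization; Least Square Regression; Unbounded Hypothesis; Universal Consistency; Radon Transform

## 1. Introduction

This paper asks whether least squares regression with coefficient regularization can do without a finite second moment of the output.

Let $X=[0,1]^d$, and let $\rho$ be a Borel probability measure on $X\times\mathbb R$ with marginal $\rho_X$. The regression function
$$f_\rho(x)=\int y\,d\rho(y|x)$$
is defined as soon as $\int|y|\,d\rho<\infty$. Let $K:X\times X\to\mathbb R$ be continuous, and put $\kappa=\sup|K|$. For a sample $z=\{(x_t,y_t)\}_{t=1}^T$ write
$$f_\alpha=\sum_{t=1}^T\alpha_tK(\cdot,x_t),\qquad \mathcal E_z(f)=\frac1T\sum_{t=1}^T(f(x_t)-y_t)^2 .$$
A coefficient regularized kernel network, a scheme going back to Vapnik [15], is
$$f_z=f_{\alpha_z},\qquad \alpha_z\in\arg\min_{\alpha\in\mathbb R^T}\{\mathcal E_z(f_\alpha)+\Omega_T(\alpha)\}. \tag{1.1}$$
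We pay particular attention to the penalty
$$\Omega_T(\alpha)=\lambda T\sum_{t=1}^T\alpha_t^2,\qquad \lambda=\lambda_T>0. \tag{1.2}$$

Sun and Wu [2] analyzed (1.2) for general continuous kernels. Cai [3] treated non-identical sampling under a Bernstein moment condition. Chang and Luo [1] set out to weaken that condition to the *unbounded hypothesis* $\int y^2d\rho<\infty$. Optimal rates under a factorization assumption on $K$ appear in [4,5], and sparse penalties are studied in [6]. The general consistency theorems for Mercer kernels [7,8] also assume a second moment when the loss is quadratic.

The regression problem itself needs less. By Stone's theorem [9], nearest neighbor estimators converge in $L^p$ whenever $\int|y|^pd\rho<\infty$, for every $p\ge1$ and every $d$. One may therefore suspect that the second moment is an artifact of the proofs, or that a better kernel or penalty would remove it. We prove that this is false outside low dimensions.

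## 2. Assumption and Main Results

Samples are i.i.d. unless stated otherwise. This is a special case of the sampling model of [1,3], so our negative results apply to that model too.

**Definition 1.** The kernel $K$ is *degenerate* if some nonzero finite signed measure $\nu$ satisfies $\int K(x,u)\,d\nu(x)=0$ for all $u\in\operatorname{supp}\nu$.

A degenerate kernel fails even for bounded outputs. Take $\rho_X=|\nu|/\|\nu\|$ and $y=(d\nu/d|\nu|)(x)$. Almost surely every $f_\alpha$ is orthogonal to $f_\rho$, so $\|f_\alpha-f_\rho\|_{L^1(\rho_X)}\ge1$.

If $K$ is nondegenerate, its matrices at distinct points are invertible, and $\operatorname{span}\{K(\cdot,u):u\in X\}$ is dense in $C(X)$ by the Hahn–Banach theorem. A universal Mercer kernel plus any continuous skew-symmetric kernel is nondegenerate.

**Weak moment hypothesis:** $\Phi:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, with $\Phi(0)=0$, $\liminf_{s\to\infty}\Phi(s)/s>0$ and $\Phi(s)=o(s^2)$ as $s\to\infty$. The distribution belongs to
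$$\mathcal P_\Phi=\Big\{\rho:\int\Phi(|y|)\,d\rho\le1\Big\}.$$

Examples are $s^p$ with $1\le p<2$, and $s^2/\log\log(e^e+s)$. The set $\mathcal P_\Phi$ is compact and metrizable under weak convergence. A property is *generic* if it holds on a dense $G_\delta$ subset.

We treat many algorithms at once. The norms
$$|\alpha|_q=\Big(T^{q-1}\sum_t|\alpha_t|^q\Big)^{1/q},\qquad |\alpha|_\infty=T\max_t|\alpha_t|$$
increase with $q$. Fix positive budgets satisfying
$$b_T\le B_T,\qquad b_T\to\infty,\qquad B_T^2\log T=o(T). \tag{2.1}$$

**Definition 2.** For $1\le r\le q\le\infty$, the set $\mathcal N_z(q,r)$ of *least squares networks* consists of all $\alpha$ such that

(a) $\mathcal E_z(f_\alpha)\le\mathcal E_z(f_{\alpha'})+1$ whenever $|\alpha'|_q\le b_T$;

(b) $|\alpha|_r\le B_T(1+\mathcal E_z(0))$.

These networks *diverge at $\rho$* if, along some subsequence of sample sizes,
$$\sup_{\alpha\in\mathcal N_z(q,r)}\rho_X\{x:|f_\alpha(x)|\le R\}\to0\quad\text{in probability, for every }R>0 .$$

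The largest of these classes is $\mathcal N_z(\infty,1)$. Our main result concerns it.

**Theorem 3.** *Let $K$ be any continuous nondegenerate kernel and let $d\ge11$. Assume (2.1) and $B_T=O(b_T^{(d-2)/9})$. Then the networks $\mathcal N_z(\infty,1)$ diverge at a generic $\rho\in\mathcal P_\Phi$.*

**Remark 4.** Let $\Omega_T\ge0$ be convex, vanish at $0$, and be invariant under permutations and sign changes of the coordinates. Put
$$B_T=2b_T=\sup\{|\alpha|_1:\Omega_T(\alpha)\le1\}.$$
Then every solution of (1.1) lies in $\mathcal N_z(\infty,1)$. Indeed, averaging over permutations and then changing signs shows that $\{\Omega_T\le1\}$ contains the cube $\{|\alpha|_\infty\le b_T\}$, which gives (a). Convexity and $\Omega_T(\alpha_z)\le\mathcal E_z(0)$ give (b). This covers all $\ell^q$ penalties with $q\ge1$, the elastic net and symmetric norm constraints.

For (1.2), condition (2.1) means $\lambda\to0$ and $\lambda T/\log T\to\infty$. This includes the choices $\lambda=T^{-\theta}$, $0<\theta<1/3$, of [1]. Divergence is uniform over the class. Thus even an oracle choosing $\theta$ from $[\theta_1,\theta_2]\subset(0,1)$ fails when $d\ge2+9\theta_2/\theta_1$.

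Symmetry of the kernel lowers the dimension needed.

**Theorem 5.** *Let $K$ be continuous, symmetric and nondegenerate, and let $d\ge3$ and $1\le q\le2$. Assume (2.1) and $B_T=O(b_T)$. Then the networks $\mathcal N_z(q,q)$ diverge at a generic $\rho\in\mathcal P_\Phi$.*

This applies to $\Omega_T=\lambda|\alpha|_q^q$ with $b_T=B_T=\lambda^{-1/q}$. For (1.2), dimension three is sharp. With $\operatorname{sinc}s=\sin s/s$, define
$$\psi(n)=n^2\Big(1+\int_0^1\big(1-\operatorname{sinc}^2\tfrac{nh}2\big)\log\tfrac1h\,\frac{dh}h\Big),\qquad 
K_*(x,x')=\sum_{n\in\mathbb Z^2}\frac{\cos(n\cdot(x-x'))}{1+\psi(n_1)+\psi(n_2)} .$$
Since $\psi(n)\asymp n^2\log^2(e+|n|)$, the series converges absolutely and defines a Mercer kernel. For $d=1$ we restrict it to a segment.

**Theorem 6.** *Let $d\le2$ and use (1.2) with $K_*$, where $\lambda\to0$ and $\lambda T^2\to\infty$. Draw the samples independently from measures $\rho^{(t)}$ with $\rho^{(t)}(\cdot|x)=\rho(\cdot|x)$. Suppose that, for some $C$ and all large $T$,*
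$$C^{-1}\rho_X\le\frac1T\sum_{t=1}^T\rho_X^{(t)}\le C\rho_X .$$
*If $1<p<\infty$ and $\int|y|^pd\rho<\infty$, then $E\|f_z-f_\rho\|^p_{L^p(\rho_X)}\to0$.*

The endpoint $p=1$ is never attained.

**Theorem 7.** *Let $d\ge1$, let $K$ be any continuous kernel, and use (1.2) with $\lambda\to0$ and $\lambda T^2\to\infty$. Then there is a $\rho$ with $\int|y|d\rho<\infty$ for which $E\|f_z-f_\rho\|_{L^1(\rho_X)}\not\to0$.*

**Remark 8.** Composing $K_*$ with a Borel isomorphism $[0,1]^d\to[0,1]^2$ gives a bounded measurable kernel satisfying the conclusion of Theorem 6 in every dimension. So continuity cannot be dropped from Theorems 3 and 5.

## 3. Error Analysis

Sections 3.1 and 3.2 prepare Theorems 3 and 5. Sections 3.3 and 3.4 prepare Theorems 6 and 7. The letter $C$ denotes constants that may change from line to line.

Write $\mathbf K=(K(x_s,x_t))_{s,t}$ and $\|h\|_T^2=T^{-1}\sum_th(x_t)^2$. For nondegenerate $K$ and a finite set $E$, put
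$$\omega_E^x=K(x,E)K(E,E)^{-1},\qquad K_E(x,u)=K(x,u)-\omega^x_EK(E,u).$$

### 3.1. Estimate for the Layer Error

We construct a thin layer and a wider layer across which a kernel network must have almost the same average slope. The idea is related to Schwartz's counterexample to spectral synthesis [10]. The analytic input is the classical smoothing property of hyperplane averages; see [11].

Let $K$ be nondegenerate and $d\ge3$. Fix disjoint closed balls $U_1,\dots,U_m\subset X$ and probability weights $p_1,\dots,p_m$. Let $\chi_j$ map $U_j$ affinely onto $\{a\in\mathbb R^d:|a|\le3\}$.

By Tietze's theorem and density, there are a finite set $\Gamma\subset X$ and $f_0,\dots,f_d\in\operatorname{span}\{K(\cdot,u):u\in\Gamma\}$ such that
$$\tfrac12\le f_0\le\tfrac32\ \text{ on }X,\qquad |F-\chi_j|\le1\ \text{ on }U_j,\qquad\text{where }F=(f_1,\dots,f_d)/f_0 .$$
For $|a|\le2$, Brouwer's theorem applied to $w\mapsto a+w-F(\chi_j^{-1}w)$ gives a point of $U_j$ at which $F=a$. Let $\iota_j(a)$ be the lexicographically least such point; this is a Borel map. Let $\Lambda$ be the sum of the images of Lebesgue measure under the maps $\iota_j$ and the counting measure on $\Gamma$.

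Fix $L\ge2$ and let $0<\varepsilon<1/(2L)$. For a unit vector $\theta$ and $|c|\le1/2$, put
$$s(x)=\theta\cdot(F(x)-c)/\varepsilon,\qquad g=f_0s .$$
Then, with $C_0$ independent of $L,\varepsilon,\theta,c$,
$$g=\varepsilon^{-1}\sum_{u\in\Gamma}\beta_uK(\cdot,u),\qquad\sum_u|\beta_u|\le C_0 . \tag{3.1}$$

Consider the random point $\iota_J(c+b+\varepsilon S\theta)$, at which $s=S$. Here $J,b,S$ are independent, $J$ has law $(p_j)$, and $b$ has a fixed smooth radial density supported in the unit ball of $\theta^\perp$. Call the law of this point $\sigma_0$ when $S$ is uniform on $\{1\le|S|\le2\}$, and $\sigma_1$ when $S$ is uniform on $[-L,L]$. Then
$$\tfrac12\le|g|\le3\quad\sigma_0\text{-a.e.},\qquad |g|\le2L\quad\sigma_1\text{-a.e.},\qquad\sigma_0,\sigma_1\le C\Lambda/\varepsilon . \tag{3.2}$$

Let $P$ be the polynomial of degree at most $d$ determined by
$$\int P(s)s^k\,d\sigma_1=\int s^{k+1}\,d\sigma_0,\qquad 0\le k\le d .$$
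The moments $\int P(s)(s/L)^kd\sigma_1$ vanish for $k=0$ and are $O(1/L)$ for $1\le k\le d$. By equivalence of norms on polynomials, $|P|\le c_d/L$ on $[-L,L]$, where $c_d$ depends only on $d$. Define the signed measure
$$\nu=g\,\sigma_0-f_0P(s)\,\sigma_1 . \tag{3.3}$$

**Lemma 9.** *Let $\Psi$ be a continuous map from $X$ to a separable Hilbert space. For fixed $L$, one can choose $(\theta,c)$ depending on $\varepsilon$ so that $\|\int\Psi\,d\nu\|^2=o(\varepsilon^{d-1})$ as $\varepsilon\to0$.*

*Proof.* Put $H=\sum_jp_j(f_0\Psi)\circ\iota_j$ on $\{|a|\le2\}$, and $H=0$ elsewhere. Then
$$\int\Psi\,d\nu=E_b\int H(c+b+\varepsilon s\theta)\,n(s)\,ds .$$
Here $n$ is a fixed bounded function of compact support whose moments of orders $0,\dots,d$ vanish. Hence $|\hat n(v)|\le C\min(1,|v|)^{d+1}$.

The characteristic function of $b$ at $\xi$ is a rapidly decreasing function of $|\xi|\sin\angle(\theta,\xi)$. The mean of its square over uniform $\theta$ is at most
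$$C\int_0^{\pi/2}(1+|\xi|v)^{-2d}v^{d-2}dv\le C|\xi|^{1-d}.$$
Take $c$ uniform in its ball. Plancherel's theorem in $c$ gives
$$\varepsilon^{1-d}E_{\theta,c}\Big\|\int\Psi d\nu\Big\|^2\le C\int\|\hat H(\xi)\|^2\,\frac{\min(1,\varepsilon|\xi|)^{2d+2}}{(\varepsilon|\xi|)^{d-1}}\,d\xi .$$
The fraction is at most $1$ and tends to $0$ pointwise. Dominated convergence completes the proof. ∎

**Lemma 10.** *Let $K$ be symmetric and nondegenerate, and let $d\ge2$. After replacing $K$ by $-K$ if necessary, there are a constant $C$ and a Mercer kernel $K_+$ such that, for every sample,*
$$|\mathbf K|\preceq\mathbf K+C\,\mathbf K^2/T\preceq\mathbf K_+,\qquad\text{where }|\mathbf K|=(\mathbf K^2)^{1/2}.$$

*Proof.* The space of $n$-point subsets of $X$ is connected, so the sign of $\det K(E,E)$ depends only on $|E|$. Let $e_n$ be the sign of $K_E(x,x)$ for $|E|=n-1$ and $x\notin E$. For such an $E$ put
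$$k(x,x')=e_nK_E(x,x')\,|K_E(x,x)K_E(x',x')|^{-1/2}.$$
At distinct points, the $2\times2$ determinants of $k$ have sign $e_ne_{n+1}$, and the $3\times3$ determinants have sign $e_{n+1}e_{n+2}$.

Fix distinct interior points $u,x_0\notin E$. Every small circle about $x_0$ contains points $x\ne x'$ with $k(x,u)=k(x',u)=:b$. With $a=k(x,x')$, the determinant at $x,x',u$ is $(1-a)(1+a-2b^2)$. As the circle shrinks, $a\to1$ and $b^2\to k(x_0,u)^2\ne1$. The determinant then has the sign of $(1-a^2)(1-b^2)$, which is positive. Thus $e_2=e_3=\cdots$, and we may assume that these equal $1$.

If $e_1=1$, then $K$ is positive definite, and the claim follows from $\mathbf K^2\preceq\kappa T\mathbf K$.

Suppose $e_1=-1$. Then $K(x,x')^2\ge K(x,x)K(x',x')>0$, so $K\le-c<0$ everywhere by connectedness. Moreover $K=K_{\{x_0\}}-v\otimes v$, where $K_{\{x_0\}}$ is positive semi-definite and $v=K(\cdot,x_0)/|K(x_0,x_0)|^{1/2}$. So $\mathbf K$ has at most one negative eigenvalue. Testing on the constant vector shows that this eigenvalue is at most $-cT$. This gives the first inequality with $C=2/c$.

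Put $K'=K_{\{x_0\}}+v\otimes v$. Then $\mathbf K\preceq\mathbf K'$, and Cauchy–Schwarz gives $(\mathbf K\gamma)_t^2\le K'(x_t,x_t)\gamma^\top\mathbf K'\gamma$. Hence $\mathbf K^2\preceq CT\mathbf K'$, and a multiple of $K'$ serves as $K_+$. ∎

### 3.2. Sample Error Estimation

The next lemma uses Maurey's empirical method [12].

**Lemma 11.** *Let $\phi:\mathbb R\to[0,1]$ be 1-Lipschitz and let $B^2\log T=o(T)$. Uniformly over $\rho_X$,*
$$\sup_{|\alpha|_1\le B}\Big|\frac1T\sum_t\phi(f_\alpha(x_t))-\int\phi(f_\alpha)\,d\rho_X\Big|\to0\quad\text{in probability}.$$

*Proof.* Choose integers $k$ with $B^2=o(k)$ and $k\log T=o(T)$. Each $f_\alpha$ is a convex combination of $0$ and the functions $\pm BK(\cdot,x_t)$. An average of $k$ independent draws from this combination has mean square error at most $B^2\kappa^2/k$ at every point. So one such average is $o(1)$-close to $f_\alpha$ in $L^1$ of both $\rho_X$ and the empirical measure.

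There are at most $(3T)^k$ choices of indices and signs, and each involves at most $k$ sample points. Condition on those points, apply Hoeffding's inequality to the others, and take a union bound. ∎

For $n\in\mathbb N$, put $\phi_n(v)=\min(|v|/n,1)$ and
$$\mathcal G_n=\Big\{\rho\in\mathcal P_\Phi:\ E\min_{\alpha\in\mathcal N_z}\int\phi_n(f_\alpha)\,d\rho_X>1-\frac1n\ \text{ for some }T\ge n\Big\}.$$

**Proposition 12.** *Under the assumptions of Theorem 3 or Theorem 5, $\mathcal G_n$ is open and dense in $\mathcal P_\Phi$.*

*Proof.* The set $\mathcal N_z$ contains a minimizer of $\mathcal E_z$ over $\{|\alpha|_q\le b_T\}$. The map $z\mapsto\mathcal N_z$ is locally bounded and has closed graph. So the minimum above is lower semicontinuous in $(z,\rho)$, and its expectation is lower semicontinuous in $\rho$. Hence $\mathcal G_n$ is open.

Measures $\rho_0=\sum_{j=1}^mp_j\delta_{(x_j^0,y_j^0)}$ with $\int\Phi(|y|)d\rho_0<1$ are dense in $\mathcal P_\Phi$. We approximate such a measure by elements of $\mathcal G_n$.

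*Step 1: the perturbation.* Apply Section 3.1 with disjoint balls $U_j$ lying as close to $x_j^0$ as we wish. Put $M=\max_j|y^0_j|$ and $C_1=2+6c_d+2M$. Fix $A\ge4n$ with $16C_1^2/A^2<1/(4n)$. Next fix a large $L$, and define $\varepsilon=\varepsilon_T$ by
$$2AC_0\,\varepsilon^{-(3-2/q)}=b_T .$$
By (2.1), $\varepsilon\to0$ and $T\varepsilon^2\to\infty$. Let $\rho'=\rho'_T$ be the following mixture.

| Type | Probability | Input | Output |
|---|---|---|---|
| $0$ | $\pi_0=1-\pi_1-\lvert\Gamma\rvert\varepsilon^2$ | $x\sim\sigma_0$ | $y_j^0$ if $x\in U_j$ |
| $1$ | $\pi_1=A^2/L^2$ | $x\sim\sigma_1$ | $Ag(x)$ |
| $u\in\Gamma$ | $\varepsilon^2$ | $u$ | $Ag(u)$ |

The types other than $0$ contribute at most
$$A^2L^{-2}\Phi(2AL)+|\Gamma|\varepsilon^2\Phi(AC_0\kappa/\varepsilon)$$
to the $\Phi$-moment. Since $\Phi(s)=o(s^2)$, this is arbitrarily small when first $L$ and then $T$ are large. So $\rho'$ belongs to $\mathcal P_\Phi$ and is as close to $\rho_0$ as required. We also require $\pi_1<1/(4n)$.

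From now on the sample comes from $\rho'$ and only $T$ varies. All estimates are uniform over $\alpha\in\mathcal N_z$. We have $\int y^2d\rho'=O(1)$, so $|\alpha|_r=O_P(B_T)$.

*Step 2: a competitor.* With probability tending to one, each type $u\in\Gamma$ occurs $N_u\ge T\varepsilon^2/2$ times. Put $\alpha'_t=A\beta_u/(\varepsilon N_u)$ on these samples, and $\alpha'_t=0$ on the others. By (3.1), $f_{\alpha'}=Ag$ and $|\alpha'|_q\le b_T$.

Put $\gamma=\alpha-\alpha'$ and $h=f_\gamma=f_\alpha-Ag$. Then $|\gamma|_r=O_P(B_T)$, and condition (a) gives
$$\|h\|_T^2+\frac2T\sum_{\text{type }0}h(x_t)\big(Ag(x_t)-y_t\big)\le1 . \tag{3.4}$$
In particular $\|h\|_T=O(1)$.

*Step 3: the two slopes agree.* Put $\xi_t=g(x_t)/\pi_0$ for type $0$, $\xi_t=-f_0(x_t)P(s(x_t))/\pi_1$ for type $1$, and $\xi_t=0$ otherwise. These variables are uniformly bounded, and $E\,\xi_t\varphi(x_t)=\int\varphi\,d\nu$ for bounded $\varphi$. We arrange that
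$$D:=\frac1T\sum_t\xi_th(x_t)=\frac1T\xi^\top\mathbf K\gamma=o_P(1). \tag{3.5}$$

For Theorem 3, apply Lemma 9 to $\Psi(x)=K(x,\cdot)\in L^2(\Lambda)$. The function $k_\nu(u)=\int K(x,u)d\nu(x)$ then satisfies
$$\int k_\nu^2\,d\Lambda\le\varepsilon\eta^3\quad\text{for some positive }\eta=o(\varepsilon^{(d-2)/3}).$$
For small $\varepsilon$, the set $\{|k_\nu|>\eta\}$ misses $\Gamma$. By (3.2) it has measure $O(\eta)$ under both $\sigma_0$ and $\sigma_1$. Replace these two measures, in $\rho'$ and in (3.3), by their normalized restrictions to its complement. Steps 1 and 2 remain valid, and $\nu$ changes by $O(\eta)$ in total variation. Now $|k_\nu|\le C\eta$ at every sample point, almost surely.

Condition on one sample point, apply Hoeffding's inequality to the others, and take a union bound. This gives
$$\max_j\Big|\frac1T\sum_t\xi_tK(x_t,x_j)\Big|\le C\eta+O_P\big(\sqrt{\log T/T}\big).$$
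Here $\varepsilon\asymp b_T^{-1/3}$, so $B_T\eta\to0$. Multiplying by $|\gamma|_1$ and using (2.1) proves (3.5).

For Theorem 5, use Lemma 10. Changing the sign of $K$ does not change the class of functions considered. Apply Lemma 9 to the feature map of $K_+$. Since $d\ge3$,
$$T^{-2}E\,\xi^\top|\mathbf K|\xi\le\iint K_+\,d\nu\,d\nu+C/T=o(\varepsilon^2).$$
Put $H^2=\gamma^\top|\mathbf K|\gamma$. By Cauchy–Schwarz, $|h(x_t)|\le|\mathbf K|_{tt}^{1/2}H\le CH$. Lemma 10 and Hölder's inequality give
$$H^2\le\sum_t\gamma_th(x_t)+C\|h\|_T^2\le|\gamma|_q\|h\|_T^{2-2/q}(CH)^{2/q-1}+C\|h\|_T^2 .$$
Hence $H=O_P(B_T^{1/(3-2/q)})=O_P(1/\varepsilon)$. Now (3.5) follows from $|D|\le T^{-1}(\xi^\top|\mathbf K|\xi)^{1/2}H$.

*Step 4: the network is large.* With probability tending to one, at most $4T\pi_1$ samples have type $1$. Use (3.5), the bound $|f_0P|\le3c_d/(2L)$ and Cauchy–Schwarz to get
$$\Big|\frac AT\sum_{\text{type }0}h(x_t)g(x_t)\Big|\le o_P(1)+\frac{3c_dA}{L\sqrt{\pi_1}}\|h\|_T=o_P(1)+3c_d\|h\|_T .$$
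With (3.4), this gives $\|h\|_T\le C_1$ with probability tending to one. The constant $C_1$ does not depend on $A$.

On samples of type $0$ we have $|Ag|\ge A/2$. Also $|h|\le A/4$ except on a fraction at most $16C_1^2/A^2$ of the sample. Therefore
$$\frac1T\sum_t\phi_n(f_\alpha(x_t))\ge1-\frac1{2n}-o_P(1).$$
Lemma 11, applied with arbitrary fixed multiples of $B_T$, transfers this bound to $\rho'_X$. Thus $\rho'\in\mathcal G_n$ for large $T$. ∎

### 3.3. Stability Estimate in the Plane

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with normalized measure. The complex reproducing kernel Hilbert space $\mathcal H$ of $K_*$ on $\mathbb T^2$ has inner product
$$Q(u,v)=\sum_n(1+\psi(n_1)+\psi(n_2))\,\hat u(n)\overline{\hat v(n)} .$$
The square root of the weight is subadditive up to a constant, and the reciprocal of the weight is summable. So $\mathcal H$ embeds in $C(\mathbb T^2)$, and multiplication and conjugation are continuous on $\mathcal H$.

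The substitution in the next proof is standard in the theory of $L^p$-dissipative second order operators [13]. The difficulty here is that the symbol $\psi$ grows faster than $n^2$.

**Lemma 13.** *For $p\in\{6,10,14,\dots\}$ there are $\vartheta\in(0,\pi/2)$ and $C_2$ such that*
$$\operatorname{Re}\big[e^{i\vartheta}Q(u,|u|^{p-2}u)\big]\ge-C_2\int_{\mathbb T^2}|u|^p,\qquad u\in\mathcal H .$$

*Proof.* By continuity we may take $u$ to be a trigonometric polynomial. By integrating over coordinate lines, it suffices to treat the form on $\mathbb T$ with symbol $\psi$. This form is
$$Q_1(u,v)=\int u'\overline{v'}+\int_0^1\!\int_{\mathbb T}\operatorname{Cov}_{[x,x+h]}(u',v')\,dx\,\log\tfrac1h\,\frac{dh}h .$$
Here $\operatorname{Cov}_I(f,g)=\langle f\bar g\rangle_I-\langle f\rangle_I\langle\bar g\rangle_I$, and $\langle\cdot\rangle_I$ is the average over $I$.

Put $w=|u|^{p/2-1}u$, $v=|u|^{p-2}u$ and $a=1-2/p$, so that $u=|w|^{-a}w$ and $v=|w|^aw$. Assume $u\not\equiv0$ and put $\omega=w/|w|$. Off the finitely many zeros of $w$ we have $u'\overline{v'}=\mathcal B_\omega(w')$, where
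$$\mathcal B_\omega\big(\omega(\xi_1+i\xi_2)\big)=(1-a^2)\xi_1^2+\xi_2^2+2ia\xi_1\xi_2 .$$
Choose $\vartheta,c>0$ so that $\operatorname{Re}[e^{i\vartheta}\mathcal B_\omega(\xi)]\ge2c|\xi|^2$.

Let $I$ have length $h$ and endpoints $x,x'$, with $|w(x)|\ge|w(x')|$. Put
$$m_I=\langle w'\rangle_I,\qquad t_I=\min\Big(1,\frac{h\langle|w'|\rangle_I}{|w(x)|}\Big).$$
We claim that
$$\operatorname{Re}\big[e^{i\vartheta}\operatorname{Cov}_I(u',v')\big]\ge c\,\langle|w'-m_I|^2\rangle_I-C|m_I|^2t_I . \tag{3.6}$$
If $w(x)=0$, the averages of $u',v',w'$ vanish and the claim is immediate. Otherwise put $\delta=w(x')-w(x)$. Then
$$(u(x')-u(x))\overline{(v(x')-v(x))}=\mathcal B_{\omega(x)}(\delta)+O(|\delta|^3/|w(x)|).$$
For $|\delta|\le|w(x)|/2$ this follows from homogeneity and Taylor's formula. For larger $|\delta|$, all terms are $O(|w(x)|^2)$. Thus $\langle u'\rangle_I\langle\overline{v'}\rangle_I=\mathcal B_{\omega(x)}(m_I)+O(|m_I|^2t_I)$.

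On $I$ we have $|\omega-\omega(x)|\le2t_I$, and $w'-m_I$ has mean zero. Expanding the quadratic form gives
$$\langle\mathcal B_\omega(w')\rangle_I=\langle\mathcal B_\omega(w'-m_I)\rangle_I+\mathcal B_{\omega(x)}(m_I)+O\big(t_I|m_I|\langle|w'-m_I|\rangle_I+t_I|m_I|^2\big).$$
Young's inequality proves (3.6). Consequently
$$\operatorname{Re}[e^{i\vartheta}Q_1(u,v)]\ge cQ_1(w,w)-C\mathcal R,\qquad \mathcal R=\int_0^1\!\int_{\mathbb T}|m_I|^2t_I\,dx\,\log\tfrac1h\,\frac{dh}h,$$
where $I=[x,x+h]$ in the integral.

To bound $\mathcal R$, let $M_j(x)$ be the supremum of $\langle|w'|\rangle_I$ over intervals with endpoint $x$ and length at most $4^{-j}$. Put $\ell=|w(x)|/M_j(x)$. If $x$ is the endpoint of such an interval with the larger $|w|$, then $|m_I|\le M_j\min(1,2\ell/h)$ and $t_I\le\min(1,h/\ell)$. So $|m_I|^2t_I\le4M_j^2\min(h/\ell,\ell/h)$. Since $\log(1/h)\le C\sum_{j\ge0}1_{\{h\le4^{-j}\}}$, integration in $h$ gives
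$$\mathcal R\le C\sum_{j\ge0}\int_{\mathbb T}M_j^2\min\big(1,4^{-j}M_j/|w|\big)\,dx .$$

For each $j$, divide $\mathbb T$ into $2^{j+3}$ equal closed arcs $J$. Let $J^*$ be the $4^{-j}$-neighborhood of $J$, and put $m=\langle w'\rangle_{J^*}$. Let $R$ be the uncentered maximal function of $|w'-m|1_{J^*}$. On $J$ we have $M_j\le|m|+R$. By the Hardy–Littlewood theorem, the part of $J$ where $R>|m|/2$ contributes at most $C\int_{J^*}|w'-m|^2$.

The rest of $J$ is closed, and any two of its points satisfy $|w(x)-w(x')|\ge|m||x-x'|/2$. If $x_*$ minimizes $|w|$ on this set, then $|w(x)|\ge|m||x-x_*|/4$ there. So this set contributes at most
$$C|m|^2\int_J\min\big(1,4^{-j}/|x-x_*|\big)dx\le C(1+j)2^{-j}\int_{J^*}|w'|^2 .$$
The arcs $J^*$ have bounded overlap, and
$$\sum_J\int_{J^*}|w'-m|^2\le C\sup_{|s|\le3\cdot2^{-j}}\|w'(\cdot+s)-w'\|_2^2\le C\sum_nn^2\min(1,n^24^{-j})|\hat w(n)|^2 .$$
Summing over $j$ gives $\mathcal R\le C\sum_nn^2\log(e+|n|)|\hat w(n)|^2$. Since $n^2\log(e+|n|)=o(\psi(n))$, we obtain $C\mathcal R\le cQ_1(w,w)+C'\int|w|^2$. Finally $|w|^2=|u|^p$. ∎

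**Proposition 14.** *For the kernel $K_*$ and $1<p<\infty$, the matrices $\mathbf S=\mathbf K(\mathbf K+i\tau)^{-1}$ are bounded on $\ell^p$, uniformly over all samples and all $\tau>0$.*

*Proof.* The matrix $\mathbf S$ equals its transpose. By duality and interpolation it suffices to treat $p$ as in Lemma 13.

Write $\langle y,v\rangle_\mu=\tau^{-1}\sum_ty_t\overline{v(x_t)}$, and let $\|\cdot\|_\mu$ be the corresponding $L^p$ norm. The function $u=f_\alpha$ with $\alpha=(\mathbf K+i\tau)^{-1}y$ has sample values $\mathbf Sy$ and satisfies
$$iQ(u,v)+\langle u,v\rangle_\mu=\langle y,v\rangle_\mu,\qquad v\in\mathcal H. \tag{3.7}$$
Let $u_0$ be the Lax–Milgram solution of (3.7) with $Q$ replaced by $Q+C_3\langle\cdot,\cdot\rangle_{L^2(\mathbb T^2)}$, where $C_3\cos\vartheta=C_2+1$. Test with $|u_0|^{p-2}u_0$, multiply by $-ie^{i\vartheta}$ and take real parts. This gives
$$\|u_0\|^p_{L^p(\mathbb T^2)}+\sin\vartheta\,\|u_0\|_\mu^p\le\|y\|_\mu\|u_0\|_\mu^{p-1},$$
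so $\|u_0\|_{L^p(\mathbb T^2)}\le C\|y\|_\mu$.

Subtract the two equations, test with $e=u-u_0$ and take imaginary parts. We get $Q(e,e)\le C_3\|u_0\|_2\|e\|_2$. Hence $\|e\|_\infty\le C\|u_0\|_2$, and so $\|u\|_{L^p(\mathbb T^2)}\le C\|y\|_\mu$. Finally, testing (3.7) with $|u|^{p-2}u$ gives
$$\sin\vartheta\,\|u\|_\mu^p\le\|y\|_\mu\|u\|_\mu^{p-1}+C\|y\|_\mu^p .$$
Thus $\|u\|_\mu\le C\|y\|_\mu$. ∎

### 3.4. Instability at the First Moment

Matrix norms in this subsection are operator norms on $\ell^\infty$. The first bound in (3.8) is a Lebesgue constant condition of the kind considered in [14].

**Proposition 15.** *Let $K$ be nondegenerate. There are no finite set $E_0$ and constant $C$ such that*
$$\|\omega_E^x\|_1\le C,\qquad\|(I+GWG^\top W)^{-1}\|\le C,\qquad G=K_E(Z,Z), \tag{3.8}$$
*for all finite $E\supset E_0$, all $x\in X$, all finite $Z$ disjoint from $E$, and all positive diagonal $W$.*

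*Proof.* Suppose they exist. Replace $K$ by the restriction of $K_{E_0}$ to a segment $I_0$ that misses $E_0$. Then (3.8) holds for all finite $E\subset I_0$. Write $K_c$ for $K_{\{c\}}$.

*Step 1: close pairs.* The first bound in (3.8) implies that $K_E\to K_c$ uniformly as $E$ shrinks to $c$. Indeed, $\omega^x_EK(E,u)=(\sum\omega_E^x)K(c,u)+o(1)$, and taking $u\in E$ identifies the sum. By connectedness, $K_c(a,a)$ has the same sign for all $a\ne c$. Put
$$U(x;a,c)=\frac{K_c(x,a)}{K_c(a,a)},\qquad V(x;a,c)=\frac{K_c(a,x)}{K_c(a,a)} .$$
The number $U$ is the $a$-entry of $\omega^x_{\{a,c\}}$, so $|U|\le C$.

We claim that $|V|<C'$, for a fixed $C'\ge1$, whenever $a$ and $c$ are close enough to a point other than $x$. Take $E=\{c\}$, $Z=\{x,a\}$ and $G=(g_{jk})$. Closeness ensures $C'|g_{21}|\le|g_{11}|$. If $|V|\ge C'$, choose $W=\operatorname{diag}(1/|g_{11}|,C'/|g_{21}|)$. The matrix $M=GWG^\top W$ has nonnegative eigenvalues and satisfies
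$$|M_{12}|\ge C'-C,\qquad\operatorname{tr}M\le3+C^2 .$$
So an entry of $(I+M)^{-1}$ has size at least $(C'-C)/(4+C^2)^2$. This contradicts (3.8) for large $C'$ and proves the claim.

We have $U(x;a,c)K(a,c)+U(x;c,a)K(c,c)=K(x,c)$, and the transposed identity holds for $V$. Fix a small $\eta>0$, and shorten $I_0$ so that $K$ is nearly constant on $I_0^2$. For pairs as above,
$$|U(x;a,c)+U(x;c,a)-1|\le\eta,\qquad|V(x;a,c)+V(x;c,a)-1|\le\eta . \tag{3.9}$$

*Step 2: a chain of close pairs.* Fix $N$ and $\delta>0$. For $k=1,\dots,N$, choose two distinct points very close to the midpoint of $I_{k-1}$. Toss a fair coin to name them $x_k$ and $c_k$. Let $I_k\subset I_{k-1}$ be a very short segment about $c_k$ that misses $x_k$.

Put $E_k=\{x_{k+1},\dots,x_N,c_N\}$ for $1\le k\le N$. Gaussian elimination factors $G=(K_{c_N}(x_j,x_k))_{j,k\le N}$ as $\mathbf U\mathbf D\mathbf V^\top$, where
$$\mathbf D_{kk}=K_{E_k}(x_k,x_k),\qquad\mathbf U_{jk}=K_{E_k}(x_j,x_k)/\mathbf D_{kk},\qquad\mathbf V_{jk}=K_{E_k}(x_k,x_j)/\mathbf D_{kk}.$$
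Here $\mathbf D$ is diagonal, and $\mathbf U,\mathbf V$ are upper triangular with unit diagonal. By Step 1, the successive choices can ensure the following.

- For $j<k$, the entries $\mathbf U_{jk},\mathbf V_{jk}$ are within $\eta$ of $U(x_j;x_k,c_k),V(x_j;x_k,c_k)$. These are bounded and satisfy (3.9).
- The numbers $\mathbf D_{kk}$ have one sign, and $|\mathbf D_{kk}|\le\delta|\mathbf D_{k-1,k-1}|$.

For $j<k<l$, average first over coin $l$ and then over coin $k$. This gives $E\,\mathbf U_{jk}\mathbf V_{kl}=1/4+O(\eta)\ge1/5$ for small $\eta$. So some outcome satisfies
$$\mathbf 1^\top\mathbf U\mathbf V\mathbf 1\ge N^3/30-CN^2. \tag{3.10}$$
For $W=s|\mathbf D|^{-1}$ we have $GWG^\top W=s^2\mathbf U\mathbf V+O_{N,s}(\delta)$. Let $\delta\to0$ along a subsequence on which $\mathbf U$ and $\mathbf V$ converge. The limits are upper triangular, have entries bounded independently of $N$, and satisfy (3.10). Also $\|(I+s^2\mathbf U\mathbf V)^{-1}\|\le C$ for all $s>0$.

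*Step 3: contradiction.* Put $A=\mathbf U\mathbf V/N^2$ and $\varphi_N(\zeta)=N^{-1}\mathbf 1^\top(I+\zeta A)^{-1}\mathbf 1$. The $k$-th power of the upper triangular matrix of ones has norm $\binom{N+k-1}k$. The Neumann series therefore gives
$$|\varphi_N(\zeta)|\le(1-C|\zeta|^{1/2}/N)^{-N}\quad\text{when }C|\zeta|^{1/2}<N .$$
By Montel's theorem, a subsequence converges to an entire function $\varphi$ with $|\varphi(\zeta)|\le e^{C|\zeta|^{1/2}}$. By (3.10), $\varphi'(0)\ne0$. For $s>0$,
$$I+\zeta A=(I+sA)\big[I+(\zeta/s-1)(I-(I+sA)^{-1})\big].$$
Hence $\varphi$ is bounded in a sector about the positive real axis. The complementary sector has opening less than $2\pi$, and $\varphi$ has order at most $1/2$. By the Phragmén–Lindelöf principle, $\varphi$ is bounded there too. So $\varphi$ is constant, a contradiction. ∎

We can now prove the main results.

**Proof of Theorems 3 and 5.** By Proposition 12 and Baire's theorem, $\bigcap_n\mathcal G_n$ is a dense $G_\delta$ set. For $\rho$ in this set, choose $T_n\ge n$ as in the definition of $\mathcal G_n$. If $n\ge2R$, then $\rho_X\{|f|\le R\}\le2\int(1-\phi_n(f))d\rho_X$. So at sample size $T_n$ the supremum in Definition 2 has expectation at most $2/n$. ∎

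**Proof of Theorem 6.** Put $\tau=T\sqrt\lambda$, so that $\tau\to\infty$. The solution of (1.2) is
$$\alpha_z=(\mathbf K^2+\tau^2)^{-1}\mathbf Ky=\operatorname{Re}\,(\mathbf K+i\tau)^{-1}y .$$
For $\varphi\in L^p(\rho)$, let $u^\varphi$ be the complex network with coefficients $(\mathbf K+i\tau)^{-1}(\varphi(z_t))_t$. It suffices to prove that $u^\varphi\to E[\varphi|x]$ in expected $L^p(\rho_X)$ norm to the power $p$.

We use a leave-one-out argument, in the spirit of [16]. Fix $t$ and adjoin an independent copy $z_0$ of $z_t$, keeping $\tau$ fixed. Let $\mathbf S$ and $r$ be the smoothing matrix and the residuals of the enlarged fit. Let $r'$ be the residuals of $u^\varphi$ at the same points. If the label at $x_0$ is replaced by $u^\varphi(x_0)$, the enlarged fit equals $u^\varphi$. Hence $r'_j=r_j+\mathbf S_{j0}r_0'$.

The spectral theorem and Cauchy–Schwarz give $|\mathbf S_{j0}|\le\kappa/\tau\le1/4$ for large $T$. Since $r_0$ and $r_t$ have the same law, their $L^p$ norms as random variables agree, and
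$$\|r_0'\|_p\le\|r_t\|_p+\tfrac14\|r'_0\|_p\le\|r'_t\|_p+\tfrac12\|r_0'\|_p .$$
Averaging over $t$ and using the assumption on the marginals gives
$$E\int|\varphi-u^\varphi|^pd\rho\le\frac CT\sum_tE|\varphi(z_t)-u^\varphi(x_t)|^p . \tag{3.11}$$
With Proposition 14, this gives $E\|u^\varphi\|^p_{L^p(\rho_X)}\le C_p\|\varphi\|^p_{L^p(\rho)}$ for every $1<p<\infty$.

By this uniform bound we may assume that $\varphi$ is bounded. By Hölder's inequality we may then assume $p=2$. Using density once more, it remains to treat two cases.

First, let $\varphi=h(x)$ with $h\in\mathcal H$. Its vector of sample values is $\mathbf K^{1/2}b$ with $|b|\le\|h\|_{\mathcal H}$. So the right side of (3.11) is at most $C\tau\|h\|_{\mathcal H}^2/T$, which tends to $0$.

Second, let $\varphi$ be bounded with $E[\varphi|x]=0$. We have $(K_*(x,x_t))_t=\mathbf K^{1/2}b$ with $|b|^2\le\kappa$. Conditional independence of the labels gives
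$$E|u^\varphi(x)|^2\le\kappa\|\varphi\|_\infty^2\sup_{\ell\ge0}\frac{\ell}{\ell^2+\tau^2}=\frac{\kappa\|\varphi\|_\infty^2}{2\tau}\to0 .\qquad∎$$

**Proof of Theorem 7.** Suppose that convergence holds for every $\rho$ with a first moment. Then $K$ is nondegenerate. We derive (3.8).

Take $\Phi(s)=s$. The functions $\rho\mapsto E\|f_z\|_{L^1(\rho_X)}$, indexed by $T$, are lower semicontinuous and pointwise bounded on $\mathcal P_\Phi$. By Baire's theorem they are uniformly bounded near some finitely supported $\rho_0$. So for some $\delta>0$ they are uniformly bounded on all mixtures $(1-\delta)\rho_0+\delta\rho'$ with $\rho'\in\mathcal P_\Phi$.

The estimator is linear in the labels. Reversing the signs of the labels of $\rho'$ and subtracting, we may replace the labels of $\rho_0$ by zero. Let $E_0$ be the set of its inputs.

Fix $E\supset E_0$, $Z$ and $W=\operatorname{diag}(w_x)$ as in (3.8). Fix $c\in\mathbb R^Z$ with $\|Wc\|_1\le\delta$, and put $c=0$ on $E$. Choose a mixture that gives each $x\in Z$ mass $w_x\sqrt\lambda$ and label $c_x/\sqrt\lambda$. Give the points of $E$ label zero and masses bounded away from zero.

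Let $\mu_x$ be the number of samples at $x$ divided by $T\sqrt\lambda$. In probability, $\mu_x\to w_x$ on $Z$ and $\mu_x\to\infty$ on $E$. Let $\gamma_x$ be $\sqrt\lambda$ times the sum of the coefficients at $x$, and put $r_x=\mu_x(c_x-\sqrt\lambda f_z(x))$. The normal equations are
$$(K^\top r)_x=\gamma_x/\mu_x,\qquad(K\gamma)_x+r_x/\mu_x=c_x,\qquad x\in E\cup Z .$$
Eliminating the variables on $E$ shows that the limiting system has a unique solution, with
$$r_Z=(I+WGWG^\top)^{-1}Wc,\qquad r_E=-\sum_{x\in Z}r_x\,\omega_E^x .$$
Hence $\|y-f_z\|_{L^1(\rho)}$ converges in probability to the $\ell^1$ norm of this $r$. Fatou's lemma and linearity give $\|r\|_1\le C\|Wc\|_1$, with $C$ independent of $E,Z,W$.

Transposing gives the second bound in (3.8). Taking $Z=\{x\}$ and $w_x\to0$ gives the first, which is trivial for $x\in E$. This contradicts Proposition 15. ∎

## 4. Discussion

We have shown that the unbounded hypothesis of [1] cannot be replaced by any weaker moment condition in dimension at least eleven, whatever continuous kernel and convex symmetric penalty are used within the budgets (2.1). Three observations follow.

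- First, the obstruction is geometric. The square loss forces the network to fit rare large outputs on a wide layer. The network then has the same slope on a thin layer that carries almost all the probability, and it takes large values there.
- Second, for algorithm (1.2) with symmetric kernels the answer is complete. Let $\lambda\to0$, $\lambda T/\log T\to\infty$ and $1\le p<2$. A continuous symmetric kernel giving universal $L^p$ consistency exists if and only if $d\le2$ and $p>1$.
- Third, some cases remain open. We do not claim that dimension eleven is optimal, and we have not settled non-symmetric kernels for $3\le d\le10$ and $1<p<2$. Theorem 3 allows data-driven tuning within a polynomial range of budgets, but it does not cover unrestricted tuning or budgets beyond (2.1).
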